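\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\SRev}{\mathit{SRev}}
\newcommand{\DRev}{\mathit{DRev}}

\begin{document}

\title{A Note on Small Menus for Two Independent Items with Unequal Revenues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sale of two items with independent values to one additive buyer, when the single-item revenues satisfy $R_1=\alpha R_2$ with $\alpha\ge3$. Kupfer showed that selling separately loses at most $(2+\ln\alpha)R_2$ against the optimal mechanism. We determine how far richer simple mechanisms can improve this guarantee. The best deterministic mechanism has worst-case loss $(\ln\alpha-\ln\ln\alpha+O(1))R_2$, as does separate selling. The best menu of $m$ lotteries has worst-case loss
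\[
\bigl(\ln\alpha-\ln\ln\alpha-(m-1)\lambda(m,\alpha)+O(m)\bigr)R_2 ,
\]
where $\lambda$ is a two-parameter inverse Ackermann function. In particular, menus with $o(\ln\alpha)$ entries do not improve the leading term of Kupfer's bound.
\end{abstract}

\section{Introduction}

A seller offers two items to a buyer whose values are additive and independently distributed. Either item alone is optimally sold at a posted price \cite{myerson}, giving revenues $R_1\ge R_2$. Write $\alpha=R_1/R_2$.

Hart and Nisan \cite{hn} proved that separate selling earns at least half of the optimal revenue. Hart and Reny \cite{hr} raised this to $62\%$. For identically distributed items, Giannakopoulos and Hahn \cite{gh} recently found the exact guarantee, about $78\%$. Kupfer \cite{kupfer} observed that the guarantee improves with $\alpha$: in additive form, separate selling loses at most $(2+\ln\alpha)R_2$.

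Some logarithmic loss is easy to exhibit, by bundling two equal-revenue items. Babaioff, Nisan and Rubinstein \cite{bnr} showed that, for given $R_1$ and $R_2$, no deterministic mechanism on any pair of distributions earns more than this bundle. In that example, however, a single price for the bundle recovers the logarithm. This suggests removing the logarithm from Kupfer's bound by also allowing bundling, or any deterministic mechanism, or a short menu of lotteries.

We show that none of these works, and we find how much each of them helps. Deterministic mechanisms improve the worst-case loss by only $O(R_2)$. They may earn at most $3R_2$ beyond $R_1$ while the optimum earns about $R_2\ln\alpha$ beyond $R_1$. So the constant-factor guarantee for simple mechanisms of Babaioff, Immorlica, Lucier and Weinberg \cite{bilw} has no analogue for the revenue \emph{added} by an item. Lotteries help by an unbounded but very small amount. For menus of fixed size, each entry after the first reduces the worst-case loss by $R_2$ times the inverse Ackermann function of $\alpha$, up to $O(R_2)$.

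Menu size was introduced in \cite{hnmenu}. For independent items, finite menus approximate the optimal revenue arbitrarily well \cite{bgn}, and for two i.i.d.\ items an error $\varepsilon$ can require $\Omega(\varepsilon^{-1/4})$ entries \cite{gon}. Those results do not measure the error against the revenue of the smaller item.

Here is the reason for the Ackermann function. A lottery that sells item 1 at unit price $p$ gains about $R_2$ for each scale of distances below $p$ at which item 1 has a nearly optimal price. The optimal revenue can approach its upper bound only if item 1 has a long increasing sequence of nearly optimal prices whose $j$-th gap is not too small in terms of $j$. Such a sequence can avoid clustering at $r$ scales below one point until its length is Ackermannian in $r$, and no longer. Our function $\lambda$ is a variant of Tarjan's \cite{tarjan}, and the recursions are in the spirit of those for interval chains \cite{aknss}. See \cite{bm} for Ramsey-type results on subsequences with geometric gaps. From \cite{hn,kupfer} we take the device of fixing one value to obtain a mechanism for the other item.

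\subsection*{Notations and Preliminaries}

\subsubsection*{Mechanisms}
\begin{itemize}
\item The buyer's values $(x,y)\in\mathbb R_+^2$ are drawn as independent $X\sim F_1$ and $Y\sim F_2$.
\item A mechanism consists of Borel allocation probabilities $q_1,q_2$ and a payment $s$, defined on $\mathbb R_+^2$. The buyer's utility is $b=xq_1+yq_2-s$.
\item All mechanisms are incentive compatible (IC) and individually rational (IR). Thus $b\ge0$ is convex with subgradient $(q_1,q_2)$. In particular $b$ is nondecreasing and $1$-Lipschitz in each variable, $q_1$ is nondecreasing in $x$, and $q_2$ is nondecreasing in $y$.
\item The \emph{menu size} is the number of values of $(q_1,q_2,s)$ other than $(0,0,0)$.
\item A \emph{share} $w$ at \emph{unit price} $p$ is an additional probability $w$ of receiving item 1, sold for $wp$.
\end{itemize}

\subsubsection*{Revenue}
\begin{itemize}
\item $\Rev$, $\SRev$, $\DRev$ and $\Rev_m$ are the suprema of $\E s(X,Y)$ over all mechanisms, separate sales, deterministic mechanisms, and mechanisms of menu size at most $m$, respectively.
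\item $R_1=\sup_p p\Pr(X\ge p)$, and likewise $R_2$. We scale so that $R_2=1$ and $R_1=\alpha\ge3$.
\item $\Delta_m(\alpha)$ is the supremum of $\Rev-\Rev_m$ over all $F_1,F_2$ with these revenues.
\item $D=\alpha/\ln\alpha$ and $\Lambda=\ln D=\ln\alpha-\ln\ln\alpha$. Note that $\Lambda\le\ln\alpha\le2\Lambda$.
\item In computing $\Rev$ one may assume $s\ge0$ \cite[Proposition 6]{hn}. For such a mechanism, \cite[proof of Theorem A]{hn} gives
\begin{equation}\label{eq:hn}
\E[s(X,y);X\ge y]\le2R_1\ \text{ for every }y,\qquad \E[s(X,Y);Y\ge X]\le2R_2 .
\end{equation}
\end{itemize}

\subsubsection*{The Ackermann hierarchy}
\begin{itemize}
\item $A_1(n)=2n$ and $A_{r+1}(n)=A_r^{(n)}(n)$, where $f^{(n)}$ is the $n$-fold iterate. So $A_2(n)=n2^n$, and $A_3(n)$ is at least a tower of $n$ twos. For $n\ge2$ we have $A_{r+1}(n)\ge A_r(A_r(n))\ge2A_r(n)$.
\item $\lambda(m,\alpha)=\min\{r\ge1:A_r(m+1)\ge\alpha\}$. It differs by at most $m+1$ from the usual inverse Ackermann function $\min\{r:A_r(r)\ge\alpha\}$.
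\end{itemize}

\section{Results}

\begin{theorem}\label{thm:menu}
There is an absolute constant $C$ such that for all $\alpha\ge3$ and all integers $m\ge1$,
\[
\Bigl|\,\Delta_m(\alpha)-\bigl(\ln\alpha-\ln\ln\alpha-(m-1)\lambda(m,\alpha)\bigr)\Bigr|\le Cm .
\]
\end{theorem}

\begin{theorem}\label{thm:det}
There is an absolute constant $C$ such that for every $\alpha\ge3$ there are two independent, finitely supported items with $R_1=\alpha R_2$ and
\[
\DRev\le R_1+3R_2,\qquad \Rev\ge R_1+(\ln\alpha-\ln\ln\alpha-C)R_2 .
\]
Conversely, any two independent items with $R_1=\alpha R_2$ satisfy
\[
\Rev\le\SRev+(\ln\alpha-\ln\ln\alpha+37)R_2 .
\]
\end{theorem}

For large $\alpha$ we always have $\lambda(m,\alpha)\le\ln\ln\alpha$, and we have $\lambda(m,\alpha)\le3$ when $m\ge\ln\ln\alpha$. So Theorem \ref{thm:menu} gives $\Delta_m(\alpha)=(1-o(1))\ln\alpha$ whenever $m=o(\ln\alpha)$. The theorem is informative only for $m$ up to a small multiple of $\ln\alpha$. It does not say how many entries bring the loss down to $O(R_2)$.

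We first construct the example and then prove the matching upper bound. Throughout, $\lambda=\lambda(m,\alpha)$. Other notation introduced in either part is local to it.

\subsection*{The lower bound}

For a finite sequence $\mathbf d=(d_1,\dots,d_k)$ of positive numbers, let $|\mathbf d|$ be its sum and let
\[
\kappa(\mathbf d)=\max_{i\le k}\ \sum_{j\le i}\frac{d_j}{d_j+\dots+d_i}.
\]
If the $d_j$ are the gaps between consecutive points, $\kappa$ measures the number of scales seen when looking left from a point. Let $n_0$ be an absolute constant, large enough for the numerical inequalities in this part.

\begin{lemma}\label{lem:gaps}
For all integers $n\ge n_0$ and $r\ge1$ there is a finite sequence $(\delta_i)$, indexed by $n^6<i\le k$ for some $k\ge A_r(n)^6$, such that
\[
\delta_i\ge2^{-i^{1/3}},\qquad \sum_i\delta_i\le2^{-n^2/2},\qquad \kappa((\delta_i))\le r+13+2/n .
\]
\end{lemma}

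\begin{proof}
Let $\mathbf a*\mathbf b$ be the concatenation of $\mathbf a$, the single term $n|\mathbf a|$, and $\mathbf b$. If a sum defining $\kappa(\mathbf a*\mathbf b)$ ends after $\mathbf a$, the terms of $\mathbf a$ contribute at most $1/n$ to it and the middle term at most $1$. Hence
\[
\kappa(\mathbf a*\mathbf b)\le\max\{\kappa(\mathbf a),\ \kappa(\mathbf b)+1+1/n\}.
\]
Also $|\mathbf a*\mathbf b|\le(n+2)|\mathbf a|$ when $|\mathbf b|\le|\mathbf a|$.

Let $\mathbf c_0=(2^{-n^2})$ and $\mathbf c_{t+1}=(\cdots(\mathbf c_t*\mathbf c_t)*\cdots)*\mathbf c_t$, with $n$ copies of $\mathbf c_t$. Then $\mathbf c_{12}$ has at least $n^{12}\ge(2n)^6$ terms, each at least $2^{-n^2}$. Its sum is at most $(n+2)^{12n}2^{-n^2}$, and $\kappa(\mathbf c_{12})\le14$. This proves the case $r=1$.

Suppose the lemma holds for $r$ and all $n\ge n_0$. Start with $\mathbf a=\mathbf c_{12}$, indexed from $n^6+1$, and repeat the following step $n$ times. If $\mathbf a$ ends at index $k$, put $n'=\lfloor k^{1/6}\rfloor\ge2n$. Take the sequence $\mathbf b$ given for $(n',r)$, and replace $\mathbf a$ by $\mathbf a*\mathbf b$.

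The terms of $\mathbf b$ move to larger indices and the middle term is at least $2^{-n^2}$, so the lower bounds on the terms persist. Each step brings the last index to at least $A_r(n')^6$, so it ends at $A_{r+1}(n)^6$ or more. Since $|\mathbf b|\le2^{-2n^2}\le|\mathbf a|$, the final sum is at most $(n+2)^{13n}2^{-n^2}\le2^{-n^2/2}$. Finally, $\kappa\le(r+13+1/n)+1+1/n$.
\end{proof}

\paragraph{The example.}
Let $n=\max\{n_0,\lceil\sqrt{m+1}\rceil\}$, so that $m<n^2=O(m)$. Assume $\Lambda>n^2+1$; the other case will be trivial. Put $I=n^6$ and $K=\lfloor\Lambda^3\rfloor$. We have
\[
A_{\lambda+2}(n)\ge A_{\lambda+1}(A_{\lambda+1}(n))\ge A_\lambda(m+1)\ge\alpha .
\]
So Lemma \ref{lem:gaps} with $r=\lambda+2$ supplies $\delta_i$ for all $I<i\le K$. Set $d_i=D\delta_i$ and $\kappa=\kappa(d_{I+1},\dots,d_K)$. Then $\kappa\le\lambda+16$.

For $I\le i\le K$ define
\[
x_i=\alpha+\sum_{I<j\le i}d_j,\qquad \ell_i=2m(i-I),\qquad y_i=\exp(K^{1/3}-i^{1/3}).
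\]
Let $X$ take the values $x_i$ and let $Y$ take the values $y_i$, with
\[
G_i:=\Pr(X\ge x_i)=\frac{\alpha-\ell_i}{x_i},\qquad \Pr(Y\ge y_i)=\frac1{y_i}.
\]
The $x_i$ increase from $\alpha$ and the $y_i$ decrease to $1$. Thus $R_1=\alpha$ and $R_2=1$.

Since $\Lambda>n_0^2$ is large, we have $\ell_K\le2\Lambda^4\le D$, $x_K\le\alpha+D$ and $d_i\ge(e/2)^\Lambda\ge2\Lambda^4$. Writing $f_i=\Pr(X=x_i)$, we get
\begin{equation}\label{eq:example}
G_i\ge1-2/\Lambda,\qquad d_i\ge2mK,\qquad x_if_i=d_{i+1}G_{i+1}+2m\quad(i<K).
\end{equation}

\begin{lemma}\label{lem:rich}
In the example, $\Rev\ge\alpha+\Lambda-n^2-2m-4$.
\end{lemma}

\begin{proof}
For $I<i\le K$ let $w_i=(y_{i-1}-y_i)/d_i$. Then $w_i\le e\,(2/e)^{i^{1/3}}$, so $\sum_i iw_i\le1$ by the choice of $n_0$.

Offer the share $1-\sum_iw_i$ at unit price $\alpha$, and offer item 2 at price $y_I$. Offer each share $w_i$ at unit price $x_i$, reduced to $x_{i-1}$ if the buyer takes item 2. The buyer chooses any collection of these offers and buys when indifferent.

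For type $(x_k,y)$, taking item 2 changes her best utility by
\[
y-y_I+\sum_{i\le k}w_id_i=y-y_k .
\]
So she takes it exactly when $y\ge y_k$, which has probability $1/y_k$. Taking it raises her payment by $y_k+w_{k+1}x_k$, where $w_{K+1}=0$. Without item 2 on offer, the revenue would be $\alpha-\sum_iw_i\ell_i\ge\alpha-2m$. By \eqref{eq:example}, the revenue is therefore at least
\[
\alpha-2m+\sum_{I\le k<K}\frac{x_kf_kw_{k+1}}{y_k}
\ \ge\ \alpha-2m+\Bigl(1-\frac2\Lambda\Bigr)\sum_{I\le k<K}\Bigl(1-\frac{y_{k+1}}{y_k}\Bigr).
\]
Put $t_k=(k+1)^{1/3}-k^{1/3}\le k^{-2/3}/3$. The $k$-th term of the last sum lies between $t_k-t_k^2/2$ and $t_k$. So that sum lies between $\Lambda-n^2-2$ and $\Lambda$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:poor}
In the example, a mechanism in which $q_1$ takes at most $m$ nonzero values has revenue at most $\alpha+1+2m+(m-1)\kappa$.
\end{lemma}

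\begin{proof}
The convex function $b(\cdot,0)$ has at most $m$ nonzero slopes. Hence
\[
b(x,0)=b(0,0)+\sum_{k=1}^g\omega_k(x-p_k)^+,
\]
with $g\le m$, $0\le p_1<\dots<p_g$, $\omega_k>0$ and $\sum_k\omega_k\le1$.

Let $s_2(x,y)=yq_2(x,y)-b(x,y)+b(x,0)$, so that $s=xq_1-b(x,0)+s_2$. For fixed $x$, the pair $(q_2,s_2)$ is an IC and IR mechanism for item 2. Thus $\E s_2(x,Y)\le1$. Type $(x',0)$ does not gain by reporting $(x,y)$, which says
\begin{equation}\label{eq:ic}
s_2(x,y)\ge(x'-x)q_1(x,y)+b(x,0)-b(x',0).
\end{equation}
Letting $x'\to\infty$ shows $q_1\le\sum_k\omega_k$. Write $q_1(x,y)=\sum_k\omega_k\beta_k(x,y)$ with $\beta_k\in[0,1]$, filling the terms in order, so that $\beta_{k+1}>0$ only if $\beta_k=1$. In \eqref{eq:ic}, take $x'$ to be the largest of $x$ and the prices $p_k$ with $\beta_k>0$. This gives
\[
s_2(x,y)\ge\sum_k\omega_k\beta_k(x,y)(p_k-x)^+ .
\]
With $\bar\beta_k(x)=\E\beta_k(x,Y)$, we conclude that
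\begin{equation}\label{eq:budget}
\omega_k\bar\beta_k(x)(p_k-x)\le1\quad\text{for all }x\text{ and }k .
\end{equation}
Moreover $\E s\le1+\sum_k\omega_k\Gamma_k$, where $\Gamma_k=\E[X\bar\beta_k(X)-(X-p_k)^+]$.

Fix $k$ and drop it from the notation. If $p\le\alpha$, then $\Gamma\le p\le\alpha$. Otherwise let $i$ be the largest index with $x_i<p$. Put $\beta=\bar\beta(x_i)$ and $G_{K+1}=0$. The values $X\ge x_i$ contribute to $\Gamma$ at most
\[
\beta x_if_i+pG_{i+1}=\beta x_iG_i+(1-\beta)pG_{i+1}+\beta(p-x_i)G_{i+1}\le\alpha-\ell_i+\beta(p-x_i).
\]
By \eqref{eq:example} and \eqref{eq:budget}, the values below $x_i$ contribute to $\omega\Gamma$ at most
\[
\sum_{I\le j<i}\frac{d_{j+1}+2m}{d_{j+1}+\dots+d_i}\le\min\{\kappa,i-I\}+1 .
\]
Using \eqref{eq:budget} once more, at $x_i$, we get
\[
\omega\Gamma\le\omega\alpha+2+\min\{\kappa,i-I\}-2m\omega(i-I).
\]
So $\omega_k\Gamma_k\le\omega_k\alpha+2+\kappa$ for every $k$, and the term $\kappa$ can be dropped when $\omega_k\ge1/(2m)$. If some $\omega_k$ is that large, summing proves the lemma. If none is, then $\sum_k\omega_k\le1/2$, and the lemma follows from $\kappa\le K\le\alpha/2$.
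\end{proof}

\subsection*{The upper bound}

Now fix arbitrary independent $X,Y$ with revenues $\alpha$ and $1$, and a mechanism with $s\ge0$. The loss from pricing item 1 at $p$ is
\[
\ell(p)=\alpha-p\Pr(X\ge p)\ge(\alpha-p)^+,\qquad \ell(\infty)=\alpha .
\]
For fixed $y$, we use the standard view of the sale of item 1 as a random posted price. For $0<z\le1$ let $P_y(z)=\inf\{x\ge0:q_1(x,y)\ge z\}$, which is nondecreasing in $z$. Then
\[
b(x,y)=b(0,y)+\int_0^1(x-P_y(z))^+\,dz,
\]
and $q_1(x,y)$ is at most the measure of $\{z:P_y(z)\le x\}$. Define
\[
c(y)=b(0,y)+\int_0^1\ell(P_y(z))\,dz,\qquad \eta(y)=1-\E q_2(X,y).
\]
The function $\eta$ is nonincreasing, and the preceding formulas give
\begin{equation}\label{eq:slice}
c(y)\ge b(\alpha,y),\qquad \E s(X,y)\le\alpha+y(1-\eta(y))-c(y).
\end{equation}
We measure the slack of the mechanism by
\[
T=\Lambda+1-\E\bigl[Y(1-\eta(Y))-c(Y);\ Y\le D\bigr].
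\]

\begin{lemma}\label{lem:slack}
We have $T\ge0$ and $\E s\le\alpha+\Lambda+38-T/2$. Moreover,
\begin{enumerate}
\item[(a)] $\E[c(Y);Y\le D]\le T$;
\item[(b)] $\int_1^D\bigl(1/y-\Pr(Y\ge y)\bigr)\,dy\le T$, and the integrand is nonnegative;
\item[(c)] $\eta(y)\ln y\le T$ for $1\le y\le D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $Y$ is stochastically dominated by $V$, where $\Pr(V\ge v)=1/v$ for $v\ge1$. So $\E\min\{Y,D\}\le\Lambda+1$. By the definition of $T$,
\[
T\ge\bigl(\Lambda+1-\E\min\{Y,D\}\bigr)+\E[c(Y);Y\le D].
\]
This gives $T\ge0$, (a) and (b). For (c), let $\phi(v)=(1-\eta(y))v$ for $v\le y$ and $\phi(v)=\min\{v,D\}$ for $v>y$. This function is nondecreasing, and it is at least $v(1-\eta(v))$ on $[0,D]$. Hence
\[
\Lambda+1-T\le\E\phi(V)=\Lambda+1-\eta(y)\ln y .
\]

We bound $\E s-\alpha$ in three ranges of $Y$. By \eqref{eq:slice}, the range $Y\le D$ contributes at most $\Lambda+1-T$. By \eqref{eq:hn}, the range $Y>\alpha$ contributes at most $2\alpha\Pr(Y>\alpha)+2\le4$.

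Let $D<y\le\alpha$ and define $t$ by $y-b(\alpha,y)=D+2t$. By \eqref{eq:slice}, $\E s(X,y)-\alpha\le D+2t$. Suppose $t>0$. For $x\le\alpha+t$,
\[
q_2(x,D)(y-D)\le b(x,y)\le b(\alpha,y)+t=y-D-t,
\]
so $1-q_2(x,D)\ge t/y$. Also $\Pr(X\le\alpha+t)\ge t/(\alpha+t)\ge t/(2\alpha)$. Therefore $t^2/(2\alpha y)\le\eta(D)\le T/\Lambda$. For either sign of $t$ we obtain
\[
\E s(X,y)-\alpha\le D+\sqrt{8\alpha yT/\Lambda}.
\]
Since $\E[\sqrt Y;Y>D]\le2/\sqrt D$ and $\alpha/D\le2\Lambda$, this range contributes at most $1+8\sqrt T$. The total is at most $\Lambda+6-T+8\sqrt T\le\Lambda+38-T/2$.
\end{proof}

It remains to show that a mechanism with small slack forces the existence of a profitable short menu. Assume $m\ge2$ and $\lambda\ge\lambda_0$, where $\lambda_0\ge10$ is an absolute constant, large enough for the numerical inequalities below. Put
\[
r=\lambda-6,\qquad N=A_{\lambda-2}(m+1),\qquad K=A_{r+3}(N),\qquad Q=A_3(K).
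\]
Then $N\ge2^{\lambda-4}A_2(m+1)$. By the minimality of $\lambda$,
\[
\alpha>A_{\lambda-1}(m+1)\ge A_{r+4}(N)\ge A_3(Q).
\]
In particular,
\begin{equation}\label{eq:sizes}
N\ge4\lambda m^2,\qquad Q\ge5^{K+2}\ge N^4,\qquad \Lambda\ge Q^2 .
\end{equation}
Let $\tau=N^2D$ and $J=[\alpha-\tau,\alpha+2\tau]$. The length $|J|=3\tau$ is at most $\alpha/N$. \emph{In the next three lemmas we assume these choices of parameters and that $T\le N$.}

\begin{lemma}\label{lem:chain}
There are points $u_j,v_j,p_j\in J$ for $N\le j\le K$, with $u_N<v_N\le u_{N+1}<\dots\le u_K<v_K$, such that the lengths $d_j=v_j-u_j$ satisfy
\[
d_j\ge\frac{2N|J|}{A_3(j)},\qquad \ell(u_j)\le\frac{d_j}N,\qquad |p_j-v_j|\le\frac{d_j}N,\qquad \ell(p_j)\le Q .
\]
\end{lemma}

\begin{proof}
\emph{Choosing values of item 2.} For $N\le j\le K+1$ consider the range $(y',y'']$ with $y'=De^{-2\cdot5^j}$ and $y''=De^{-5^j}$. It lies in $[\sqrt D,D]$. By Lemma \ref{lem:slack}(b),
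\[
\E[Y;y'<Y\le y'']\ge\int_{y'}^{y''}\Pr(Y\ge y)\,dy-1\ge5^j-N-1>2^jN .
\]
So by (a) the range contains a point $y_j$ with $c(y_j)\le2^{-j}y_j$. Note that $y_{j+1}\le y_j/2$. Since $\Pr(Y\le2)\ge1/2$, part (a) also gives $y_0\le2$ with $c(y_0)\le2N$.

By (c), $\eta(\sqrt D)\le2N/\Lambda$. On the other hand,
\[
\Pr(X\le\alpha+\tau)\ge\frac{\tau}{2\alpha}\ge\frac{N^2}{4\Lambda}>\frac{4N}\Lambda .
\]
Hence some $x^*\le\alpha+\tau$ has $q_2(x^*,\sqrt D)\ge1/2$. If $x^*\le\alpha$, then $c(y_N)\ge b(x^*,y_N)\ge(y_N-\sqrt D)/2\ge y_N/4$, which is false. So $x^*\in J$.

\emph{Ordering the prices.} Let $\tilde P_y(z)$ be the point of $J$ nearest to $P_y(z)$. For $z\in[0,1]$ let
\[
\Phi(z,y)=\max_{x\in J}\,(zx-b(x,y))=-b(\alpha-\tau,y)+\int_0^z\tilde P_y(z')\,dz' .
\]
Because $b$ is jointly convex, $\Phi$ is concave in $y$. So the continuous functions
\[
\sigma_j(z)=\frac{\Phi(z,y_{j+1})-\Phi(z,y_j)}{y_j-y_{j+1}}\qquad(N\le j\le K)
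\]
satisfy $\sigma_N\ge\sigma_{N+1}\ge\dots\ge\sigma_K$. By \eqref{eq:slice}, $\sigma_j(0)\le2c(y_j)/y_j<1/4$. Let $\zeta_j=q_1(x^*,y_{j+1})$. The subgradient inequality at $(x^*,y_{j+1})$ gives
\[
\Phi(\zeta_j,y_j)\le\zeta_jx^*-b(x^*,y_{j+1})-q_2(x^*,y_{j+1})(y_j-y_{j+1})\le\Phi(\zeta_j,y_{j+1})-\tfrac12(y_j-y_{j+1}).
\]
Thus $\sigma_j(\zeta_j)\ge1/2$.

Put $\xi_j=1/4+\sum_{N\le i<j}i^{-2}<1/2$. Let $Z_j\subseteq(0,\zeta_j]$ be the interval from the first point where $\sigma_j=\xi_j$ to the first point where $\sigma_j=\xi_{j+1}$. As $\sigma_j\ge\sigma_{j+1}$, we have $\max Z_j\le\min Z_{j+1}$. Also
\begin{equation}\label{eq:area}
\int_{Z_j}(\tilde P_{y_{j+1}}-\tilde P_{y_j})\,dz=\frac{y_j-y_{j+1}}{j^2}\ge\frac{y_j}{2j^2}.
\end{equation}

\emph{Comparing with the prices at $y_0$.} The function $H=\Phi(\cdot,y_0)-\Phi(\cdot,y_{j+1})$ takes values in $[0,y_{j+1}]$. Its derivative $H'=\tilde P_{y_0}-\tilde P_{y_{j+1}}$ has absolute value at most $|J|$ and total variation at most $2|J|$. Integration by parts gives $\int_0^1(H')^2\le4|J|y_{j+1}$. By Cauchy--Schwarz,
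\[
\int_0^1|H'|\le4N\sqrt{Dy_{j+1}}\le4Ne^{-5^j/2}y_j\le2^{-j}y_j .
\]

\emph{Selecting the points.} Consider
\[
\psi_j(z)=2^{-j}y_j\bigl(1+\ell(P_{y_0}(z))\bigr)+N\ell(P_{y_j}(z))+N|H'(z)| .
\]
All its terms are nonnegative, and $\int_0^1\psi_j\le(1+4N)2^{-j}y_j<y_j/(2j^2)$. By \eqref{eq:area}, some $z_j\in Z_j$ has $\tilde P_{y_{j+1}}(z_j)-\tilde P_{y_j}(z_j)>\psi_j(z_j)$. Set
\[
u_j=\tilde P_{y_j}(z_j),\qquad v_j=\tilde P_{y_{j+1}}(z_j),\qquad p_j=\tilde P_{y_0}(z_j).
\]
Then $v_j\le u_{j+1}$, because $z_j\le z_{j+1}$. From $d_j>\psi_j(z_j)$ we get $|p_j-v_j|\le d_j/N<\tau$ and $\ell(P_{y_j}(z_j))\le d_j/N<\tau$.

The last inequality implies $P_{y_j}(z_j)>\alpha-\tau$. Since $z_j\le\zeta_j$, we have $v_j\le x^*\le\alpha+\tau$. Hence $\alpha-\tau<u_j<p_j<\alpha+2\tau$. So $u_j=P_{y_j}(z_j)$ and $p_j=P_{y_0}(z_j)$, and in particular $\ell(u_j)\le d_j/N$. Finally,
\[
\frac{|J|}{2^{-j}y_j}\le3N^22^je^{2\cdot5^j}\le\frac{A_3(j)}{2N}.
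\]
Together with $|J|\ge d_j>2^{-j}y_j(1+\ell(p_j))$, this gives the remaining two bounds.
\end{proof}

Call an interval $[u,v)\subseteq J$ of length $d$ \emph{good} if $d\ge N|J|/Q$ and $\ell(u)\le d/N$. A price $p\in J$ \emph{serves} it if $\ell(p)\le Q$ and $|p-v|\le2d/N$. Write $B_t(j)=A_{t+2}(A_3(j))$.

\begin{lemma}\label{lem:ramsey}
Let $t\ge1$, $j\ge N$ and $j'=B_t(j)\le K$. Then $[u_j,v_{j'-1})$ contains $t$ disjoint good intervals that are all served by one price $p_k$, with $j\le k<j'$.
\end{lemma}

\begin{proof}
For $t=1$ take $[u_j,v_j)$ and $p_j$. Suppose the claim holds for $t$, and let $B_{t+1}(j)\le K$. Put $M=A_3(j)/2$, which is an integer. Let $j_0=j+1$ and $j_{i+1}=B_t(j_i)$. Since $A_3\le A_{t+2}$ and $j+1\le2M$,
\[
j_M\le A_{t+2}^{(2M)}(2M)=B_{t+1}(j).
\]
The intervals $[u_{j_i},v_{j_{i+1}-1})$ for $0\le i<M$ are disjoint subsets of $J$. So one of them, say $[u',v')$, has length at most $|J|/M\le d_j/N$. By induction it contains $t$ disjoint good intervals served by one $p_k$, where $[u_k,v_k)\subseteq[u',v')$. Hence
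\[
u'\le p_k\le v'+d_k/N\le u'+2d_j/N .
\]
The interval $[u_j,u')$ has length at least $d_j$. It is therefore good and served by $p_k$, and it is disjoint from the other $t$.
\end{proof}

\begin{lemma}\label{lem:menu}
$\Rev_m\ge\alpha+(m-1)r-5$.
\end{lemma}

\begin{proof}
\emph{Choosing the prices.} We have $B_r^{(2m)}(N)\le A_{r+2}^{(4m)}(N)\le K$. Apply Lemma \ref{lem:ramsey} to $2(m-1)$ consecutive ranges of indices. This gives $2(m-1)$ groups, ordered from left to right, each consisting of $r$ disjoint good intervals served by one price. Fix a price $\pi_0$ with $\ell(\pi_0)\le1$. There are two cases.
\begin{enumerate}
\item[(i)] If every point of the last $m-1$ groups is at least $\pi_0$, keep those groups.
\item[(ii)] Otherwise keep the first $m-1$ groups, which lie to the left of $\pi_0$. Replace each serving price $p$ by $\min\{p,\pi_0\}$, which serves the same intervals.
\end{enumerate}
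Let $\pi_1<\dots<\pi_g$ be the distinct serving prices of the kept groups, so $g\le m-1$. In case (i) $\pi_0<\pi_1$, and in case (ii) $\pi_0\ge\pi_g$.

\emph{The menu.} For a number $w\in[e^{-N^4},1]$ to be chosen below, let $w_k=wQ^{-2k}$ for $1\le k\le g$, and let $w_0=1-\sum_{k\ge1}w_k$. Share $w_k$ has unit price $\pi_k$. List the shares in the order $0,1,\dots,g$ in case (i), and $1,\dots,g,0$ in case (ii). The menu entries are the $g+1\le m$ nonempty initial segments of this list. A segment that contains all of the shares $1,\dots,g$ comes with item 2 for free. Ties are broken toward longer segments.

Type $(x,y)$ buys every share with $\pi_k\le x$. In expectation, these purchases bring
\[
\sum_{k=0}^gw_k(\alpha-\ell(\pi_k))\ge\alpha-2 .
\]
Let $h(x)=\sum_{k\ge1}w_k(\pi_k-x)^+$. An entry without item 2 gives utility at most $U=\sum_{k\ge0}w_k(x-\pi_k)^+$. If $x$ lies in a kept interval, then in both cases the shortest entry with item 2 gives utility $U-h(x)+y$. So such a type buys all of the shares $1,\dots,g$ whenever $y\ge h(x)$. We show that these further purchases bring almost $1$ per kept interval.

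\emph{One interval.} Let $[u,v)$ be a kept interval of length $d$, served by $p$. The prices $\pi_1,\dots,\pi_g$ cut $[u,p]$ into at most $g$ pieces. Let $[u',\pi_k]$ be a longest piece. Its length $\rho$ satisfies $\rho\ge d/(2m)\ge|J|/Q$. The point $u'$ is either $u$ or a serving price, and $Q\le d/N$ by \eqref{eq:sizes}. Hence $\ell(u')\le d/N\le\tau$, and
\[
\Pr(X\ge u')=\frac{\alpha-\ell(u')}{u'}\ge\frac{\alpha-\tau}{\alpha+2\tau}\ge1-\frac1N .
\]
Put $v'=\min\{v,\pi_k\}$. Then $[u',v')\subseteq[u,v)$ and $v'-u'\ge\rho-2d/N>0$. Since $v'\Pr(X\ge v')\le\alpha$,
\begin{equation}\label{eq:mass}
\pi_k\Pr(u'\le X<v')\ge(v'-u')\Pr(X\ge u')-\ell(u')\ge\rho\,(1-7m/N).
\end{equation}
None of $\pi_1,\dots,\pi_{k-1}$ exceeds $u'$, so
\begin{equation}\label{eq:h}
w_k\rho\le h(u')\le w_k(\rho+2|J|/Q^2)\le w_k\rho\,(1+1/N).
\end{equation}
Also $e^{-N^4}Q^{-2m-1}D\le h(u')\le2|J|/Q^2$. Thus $1\le h(u')\le D$ by \eqref{eq:sizes}.

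\emph{Choosing $w$.} By Lemma \ref{lem:slack}(b), the set of $t\in[0,\Lambda]$ with $e^t\Pr(Y\ge e^t)<1-1/N$ has measure at most $NT\le N^2$. For each kept interval, $\ln h(u')$ equals $\ln w$ plus a number that does not depend on $w$. There are $(m-1)r\le N$ kept intervals, and $\ln w$ ranges over an interval of length $N^4>N^3$. So we can choose $w$ such that, for all of them,
\begin{equation}\label{eq:y}
\Pr(Y\ge h(u'))\ge\frac{1-1/N}{h(u')}.
\end{equation}

The function $h$ is nonincreasing. So when $u'\le X<v'$ and $Y\ge h(u')$, the buyer pays $w_k\pi_k$ for share $k$. This payment has not been counted yet, because $X<\pi_k$. By independence and \eqref{eq:mass}--\eqref{eq:y}, its expectation is at least
\[
(1-7m/N)\,\frac{1-1/N}{1+1/N}\ge1-\frac{9m}N .
\]
The kept intervals are disjoint and $N\ge4\lambda m^2$. Together they add at least $(m-1)r-3$.
\end{proof}

\subsection*{Combining the lemmas}

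\begin{proof}[Proof of Theorem \ref{thm:menu}]
We begin with the lower bound. If $\Lambda\le n^2+1=O(m)$, it follows from $\Delta_m\ge0$. Otherwise Lemmas \ref{lem:rich} and \ref{lem:poor}, with $\kappa\le\lambda+16$, give
\[
\Delta_m(\alpha)\ge\Lambda-(m-1)(\lambda+16)-n^2-4m-5=\Lambda-(m-1)\lambda-O(m).
\]

For the upper bound, take any instance and any mechanism with $s\ge0$. Selling item 1 alone shows $\Rev_m\ge\alpha$. So Lemma \ref{lem:slack} gives
\[
\E s-\Rev_m\le\Lambda+38-T/2 .
\]
This suffices if $m=1$ or $\lambda<\lambda_0$. It also suffices if $T>N$, since $N\ge4\lambda m^2$. In the remaining case, Lemmas \ref{lem:slack} and \ref{lem:menu} give
\[
\E s-\Rev_m\le\Lambda+43-(m-1)(\lambda-6)=\Lambda-(m-1)\lambda+O(m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Use the example with $m=1$. In a deterministic mechanism $q_1$ takes at most one nonzero value, so Lemma \ref{lem:poor} gives $\DRev\le\alpha+3$. Lemma \ref{lem:rich} gives $\Rev\ge\alpha+\Lambda-O(1)$. If $\Lambda\le n_0^2+1$, the constant values $X=\alpha$ and $Y=1$ serve instead. The converse is Lemma \ref{lem:slack}, since $\SRev=\alpha+1$.
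\end{proof}

\begin{thebibliography}{99}

\bibitem{aknss}
Noga Alon, Haim Kaplan, Gabriel Nivasch, Micha Sharir, and Shakhar Smorodinsky.
\newblock Weak $\varepsilon$-nets and interval chains.
\newblock {\em Journal of the ACM}, 55(6), 2008.

\bibitem{bgn}
Moshe Babaioff, Yannai A. Gonczarowski, and Noam Nisan.
\newblock The menu-size complexity of revenue approximation.
\newblock In {\em STOC}, 2017. arXiv:1604.06580.

\bibitem{bilw}
Moshe Babaioff, Nicole Immorlica, Brendan Lucier, and S. Matthew Weinberg.
\newblock A simple and approximately optimal mechanism for an additive buyer.
\newblock {\em Journal of the ACM}, 67(4), 2020.

\bibitem{bnr}
Moshe Babaioff, Noam Nisan, and Aviad Rubinstein.
\newblock Optimal deterministic mechanisms for an additive buyer.
\newblock In {\em EC}, 2018. arXiv:1804.06867.

\bibitem{bm}
Boris Bukh and Ji\v{r}\'{\i} Matou\v{s}ek.
\newblock Erd\H{o}s--Szekeres-type statements: Ramsey function and decidability in dimension 1.
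\newblock arXiv:1207.0705, 2012.

\bibitem{gh}
Yiannis Giannakopoulos and Johannes Hahn.
\newblock On the power of determinism in multi-item auctions.
\newblock arXiv:2609.35711, 2026.

\bibitem{gon}
Yannai A. Gonczarowski.
\newblock Bounding the menu-size of approximately optimal auctions via optimal-transport duality.
\newblock In {\em STOC}, 2018. arXiv:1708.08907.

\bibitem{hn}
Sergiu Hart and Noam Nisan.
\newblock Approximate revenue maximization with multiple items.
\newblock {\em Journal of Economic Theory}, 172:313--347, 2017. arXiv:1204.1846.

\bibitem{hnmenu}
Sergiu Hart and Noam Nisan.
\newblock Selling multiple correlated goods: Revenue maximization and menu-size complexity.
\newblock {\em Journal of Economic Theory}, 183:991--1029, 2019.

\bibitem{hr}
Sergiu Hart and Philip J. Reny.
\newblock The better half of selling separately.
\newblock arXiv:1712.08973, 2017.

\bibitem{kupfer}
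Ron Kupfer.
\newblock A note on approximate revenue maximization with two items.
\newblock arXiv:1712.03518, 2017.

\bibitem{myerson}
Roger B. Myerson.
\newblock Optimal auction design.
\newblock {\em Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{tarjan}
Robert E. Tarjan.
\newblock Efficiency of a good but not linear set union algorithm.
\newblock {\em Journal of the ACM}, 22(2):215--225, 1975.

\end{thebibliography}

\end{document}
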